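# Which clean observations can an adversary frame in the extended Lasso?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended Lasso estimates a sparse regression vector and also flags some observations as outliers. Sasai and Fujisawa (2020) introduced the number $C_{cut}$ of flagged clean observations as a device in a proof. We ask which clean observations an adversary with $o$ corruptions can get flagged on purpose. For a standard Gaussian design we give an asymptotically exact answer. Each observation has an explicit cost, and the adversary has an explicit budget. A set within the budget can be made exactly the flagged set, so that no corrupted observation is detected. With the tuning of Dalalyan and Thompson (2019), framing starts at $o\asymp(n/\log n)^{3/4}$, even for a regression vector with one non-zero entry. With the tuning of Sasai and Fujisawa and bounded sparsity, it does not occur for $o\ll n/\log n$. Finally, no convex penalty with the same estimation accuracy as the $\ell_1$ penalty reduces the worst-case $C_{cut}$ by more than a constant factor.

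## 1 Introduction

Let the data follow the model
$$y_i=X_i^\top\beta^*+\xi_i+\sqrt n\,\theta_i^*,\qquad i=1,\dots,n,$$
where $X_i\sim\mathcal N(0,I_d)$ and $\xi_i\sim\mathcal N(0,\sigma^2)$ are all independent. The vector $\beta^*$ is nonrandom and has support $S$ of size $s\ge1$. An *attack* is any $\theta^*$ with $\|\theta^*\|_0\le o$. It may depend on $X=(X_1,\dots,X_n)^\top$, on $\xi$ and on $\beta^*$. The extended Lasso of Nguyen and Tran (2013) is
$$(\hat\beta,\hat\theta)\in\operatorname*{argmin}_{\beta,\theta}\Big\{\frac1{2n}\|Y-X\beta-\sqrt n\theta\|_2^2+\lambda_s\|\beta\|_1+\lambda_o\|\theta\|_1\Big\}.\tag{1.1}$$
Minimizing over $\theta$ leaves a penalized Huber regression with threshold $\tau=\sqrt n\lambda_o$ (She and Owen, 2011). Observation $i$ is *flagged*, meaning $\hat\theta_i\ne0$, exactly when $|y_i-X_i^\top\hat\beta|>\tau$.

The estimation error of (1.1) is well understood. Up to logarithmic factors it is $\sigma(\sqrt{s/n}+o/n)$, as shown by Dalalyan and Thompson (2019) and, with a larger $\lambda_s$, by Sasai and Fujisawa (2020). The second proof is built around
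$$I_>=\{i:\theta_i^*=0,\ \hat\theta_i\ne0\},\qquad C_{cut}=\#I_>.$$
These quantities matter in their own right, because $I_>$ is the set of honest observations that the method accuses. We ask how large the adversary can make this set, and whether it can choose the members.

We find that framing observation $i$ costs $(\tau-|\xi_i|)^2$, that costs add, and that the adversary can spend an explicit amount $R^2$. This formula separates the two published tunings by a power of $n$, although their error rates agree up to logarithms. It also gives a trade-off between accuracy on clean data and resistance to framing, which we prove for every convex penalty.

Earlier results on the flagged set treat different situations. Nguyen and Tran (2013) proved exact recovery of $\operatorname{supp}\theta^*$, even for $o$ proportional to $n$, when $\theta^*$ is fixed independently of the design. Virouleau et al. (2017) studied false discovery rates for a fixed contamination vector. She and Owen (2011) discussed false flags caused by leverage points. Zhang, Zhu and Loh (2021) gave sufficient conditions for $C_{cut}=0$ when $d<n$, and studied a noiseless game against an adversary. Thompson (2020) and Diakonikolas et al. (2026) sharpened the theory of estimation under contaminated outputs. To our knowledge, the only previous bound on $C_{cut}$ specific to the present model is the upper bound of Sasai and Fujisawa, recalled in Section 2.

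Section 2 states the results and sketches the argument, and Section 3 collects probabilistic facts. Section 4 relates $\hat\beta$ to the Lasso on clean data. Section 5 bounds the fitted values, and Section 6 builds a matching attack. Section 7 completes the proofs.

## 2 Main theorem and outline of proof

### 2.1 Main theorem

All parameters may depend on $n\to\infty$. We write $x\ll y$ for $x/y\to0$, and "with high probability" for probability tending to one. For constants $c_0>1$ and $A_0\ge1$ we assume:

- (c1) $n\le d\le n^{A_0}$.
- (c2) $\lambda_o\ge c_0\sigma\sqrt{2(\log n)/n}$ and $\lambda_s\ge c_0\sigma\sqrt{2(\log d)/n}$.
- (c3) $o\lambda_o^2+s\lambda_s^2\ll\sigma^2$.
- (c4) $s\log n\ll o$.

Condition (c2) puts both penalties above the noise level, and (c3) is the usual condition for consistency. Define
$$b=\frac on\max\big\{x(\tau+\sigma y):x^2+y^2\le2\log(n/o)\big\},$$
$$k=\Big\lceil\frac{b^2}{\lambda_s^2}\Big\rceil,\qquad q=\sqrt{2\log\frac dk},\qquad\Gamma=\frac q{\sqrt{\lambda_s^2-\sigma^2q^2/n}},$$
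$$R=\max_{0\le x\le b}\Big\{x\sqrt s+\frac\Gamma4(b^2-x^2)\Big\}=\begin{cases}b\sqrt s&(\Gamma b\le2\sqrt s)\\ s/\Gamma+\Gamma b^2/4&(\Gamma b>2\sqrt s).\end{cases}\tag{2.1}$$
For a set $J$ of observations, let
$$\operatorname{cost}(J)=\sum_{i\in J}(\tau-|\xi_i|)^2.$$
The lower bound needs one more condition.

- (c5) Either $\min_{j\in S}|\beta_j^*|\ge\sigma$, or $\sqrt s\ll\Gamma b$.

**Theorem 2.1.** *Assume (c1)–(c4) and fix $\gamma\in(0,1)$.*

*(i) With high probability, for every attack, (1.1) has a unique solution and $\operatorname{cost}(I_>)\le(1+\gamma)R^2$.*

*(ii) Assume also (c5). Let $J$ be a set that may depend on $\xi$ but not on $X$. With high probability, if $\operatorname{cost}(J)\le(1-\gamma)R^2$, then some attack that vanishes on $J$ gives $\operatorname{supp}\hat\theta=J$.*

In (ii), every chosen victim is flagged and no corrupted observation is. To count the victims, put
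$$M=\frac{R^2}{\tau^2},\qquad M_*=\frac{R^2}{\big(\tau-\sigma\sqrt{2\log(n/\lceil M\rceil)}\big)^2}\asymp M.$$

**Corollary 2.1.** *Assume (c1)–(c5) and fix $\gamma\in(0,1)$. With high probability,*
$$\lfloor(1-\gamma)M_*\rfloor\le\max_{\theta^*}C_{cut}\le(1+\gamma)M_*.$$
*The upper bound does not need (c5). Moreover, any set of at most $(1-\gamma)M$ observations, named before the data are drawn, can with high probability be left uncorrupted and made exactly the flagged set.*

For comparison, Proposition 5.1 of Sasai and Fujisawa (2020) bounds $C_{cut}$ by a multiple of $\sigma\|\hat\beta-\beta^*\|_2/\lambda_o^2$. Inserting their error rate gives a bound of order at least $o\sqrt{\log(n/o)/\log n}$. They therefore treat the case $C_{cut}>o$ separately. We will see that $M\ll o$, so this case does not arise under (c1)–(c4). Their bound is non-asymptotic and allows correlated designs, which we do not treat.

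**Corollary 2.2.** *Assume (c1), and let $s$ and the confidence parameter $\delta$ be fixed.*

*(i) Use the tuning of Dalalyan and Thompson (2019, Theorem 3): $n\lambda_s^2=9\sigma^2\log(d/\delta)$ and $n\lambda_o^2=8\sigma^2\log(n/\delta)$. If $\sqrt n\le o\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then (c2)–(c5) hold and*
$$M_*\asymp\frac{o^4\log^3n}{n^3}.$$
*If $d=n$ and $o\sim c\,(n/\log n)^{3/4}$, then $M_*\to(c/c_*)^4$ with $c_*=1.943\ldots$. Thus, with high probability, no clean observation can be framed when $c<c_*$, and at least one can when $c>c_*$.*

*(ii) Use the tuning of Sasai and Fujisawa (2020, Theorem 2.1), and let $\log n\ll o\ll n/\log n$. With high probability, $C_{cut}=0$ for every attack.*

The second tuning has $\lambda_s\sqrt s\gtrsim b$, so it accepts a shrinkage bias of order $b$ even on clean data. The next theorem shows that no convex penalty avoids this price. Write
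$$\mathcal E(\beta)=\max\{\|\beta-\beta^*\|_2,\ \|X(\beta-\beta^*)\|_2/\sqrt n\}.$$

**Theorem 2.2.** *Assume (c1)–(c4) and $\lambda_s\sqrt s\ll b$, and fix $A\ge4$. Replace $\lambda_s\|\beta\|_1$ in (1.1) by a nonrandom closed proper convex function $P(\beta)$, which may depend on $n,d,s,o,\sigma$. Suppose that for every $s$-sparse regression vector, on clean data, some minimizer has $\mathcal E\le A\lambda_s\sqrt s$ with probability at least $1/2$.*

*Then, with high probability, there is an attack under which every minimizer satisfies*
$$\mathcal E>Ab\qquad\text{or}\qquad C_{cut}\ge\lfloor cM\rfloor,$$
*where $c>0$ depends only on $A,A_0,c_0$.*

By Section 4, the $\ell_1$ penalty meets the hypothesis and has $\mathcal E\le Ab$ under every attack. Hence, among convex penalties with error $O(E_0)$ on clean data, $E_0=\lambda_s\sqrt s$, and error $O(b)$ under attack, the best possible worst-case $C_{cut}$ is, up to rounding, of order
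$$M\asymp\frac{s\,q^2\,b^4}{\tau^2E_0^2}.$$

**Remark 2.1.** If (c5) holds and $R\gg\tau$, the proof also shows that $\max_{\theta^*}\|X(\hat\beta-\beta^*)\|_\infty/R\to1$ in probability. Above the threshold in Corollary 2.2(i), a chosen fitted value can therefore be driven to infinity while $\hat\beta$ remains consistent.

### 2.2 Outline of the proof of the main theorem

An attack changes the Huber score by a vector $u$, and hence changes the gradient by $X^\top u/n$. On every small set of coordinates, these changes fill a Euclidean ball of radius about $b$. The estimator responds by soft thresholding.

To move the fitted values in a direction $\nu$, the adversary can spend length $x$ on the true variables, which gains $x\sqrt s$. It can also activate about $k$ false variables, chosen to be correlated with both $\nu$ and the noise, which gains $\Gamma(b^2-x^2)/4$. This explains (2.1). For the lower bound we first choose the desired estimate. We then solve a linear feasibility problem for an attack that produces it exactly.

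Several ingredients are borrowed:

- The ball comes from Milman's (1971) proof of Dvoretzky's theorem.
- Corrupting the observations with the largest $|X_i^\top v|$ is the attack of Dwork, McSherry and Talwar (2007) and Karmalkar and Price (2019).
- The restricted Lasso is used as in Wainwright (2009), and the comparison with a proximal step is in the spirit of Su and Candès (2016).
- Lemma 6.1 uses the block decomposition of Candès, Romberg and Tao (2006) and the standard count of fractional coordinates at a vertex.
- Step 1 of Section 7.3 adapts the large-signal argument of Bellec (2018).

## 3 Preliminary

By scaling we take $\sigma=1$. Write $\lambda=\lambda_s$ and $\vartheta=\sqrt n\theta^*$. Let $\psi(t)=\max(-\tau,\min(t,\tau))$ and $\operatorname{soft}_\lambda(t)=\operatorname{sgn}(t)(|t|-\lambda)_+$, both applied entrywise. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $X_{JK}$ and $X_{\cdot K}$ denote submatrices. Constants $C$ and nonrandom sequences $\zeta\to0$ may change from line to line. Put
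$$r=\sqrt{2\log\frac no},\quad c_1=\frac{1-1/c_0}2,\quad\bar k=\Big\lceil\frac{4k}{c_1^2}\Big\rceil,\quad N=s+\bar k,\quad\|x\|_*=\max_{\#K\le2N}\|x_K\|.$$
Since $c_1\lambda\sqrt{\bar k}\ge2b$,
$$\|x\|_*<2b\quad\Longrightarrow\quad\#\{j:|x_j|\ge c_1\lambda\}<\bar k.\tag{3.1}$$

By (c2) and (c3), $r\to\infty$, $r\le\tau$ and $o\tau^2\ll n$. The definition of $b$ gives $o\tau r/n\le b\le2o\tau r/n$, so $b\to0$. Also $(b^2/\lambda^2)\log d\le2(o\tau^2/n)\,or^2$. With (c1) and (c4) this yields
$$N\log d\ll or^2\ll n,\qquad N\ll o,\qquad q\to\infty,\qquad q\le C\tau.\tag{3.2}$$
By (c2), $\Gamma\asymp q/\lambda\le C\sqrt n$. Therefore
$$R\asymp b\sqrt s+qb^2/\lambda,\qquad qb\sqrt k\le CR+\zeta\tau,\qquad M\le Cb^2N(\log d)/\tau^2\ll o.\tag{3.3}$$

The next five lemmas are proved in Appendix A.

**Lemma 3.1.** *Let $\phi$ have a rotation-invariant law in a subspace of dimension at least $n/2$. If $\|\nu\|\le1$, then $\mathrm P(|\langle\nu,\phi\rangle|>t\|\phi\|/\sqrt n)\le2e^{-t^2/4}$.*

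**Lemma 3.2.** *With high probability, $\|X\|\le3\sqrt d$, and for all $\#K\le4N$ and $\#J\le3o$,*
$$\|X_{\cdot K}^\top X_{\cdot K}/n-I\|\le\zeta,\qquad\|X_{JK}\|\le Cr\sqrt o.$$
*The same holds with $\xi$ appended to $X_{\cdot K}$ as a further column. In particular,*
$$\|X^\top\eta/n\|_*\le Cb\,\frac{\|\eta\|}{\tau\sqrt o}\qquad\text{whenever }\|\eta\|_0\le3o.\tag{3.4}$$

Let $\tilde\beta$ minimize $\|\xi-X(\beta-\beta^*)\|^2/(2n)+\lambda\|\beta\|_1$ among vectors supported on $S$. Put $\tilde\xi=\xi-X(\tilde\beta-\beta^*)$ and $w=X^\top\tilde\xi/n$.

**Lemma 3.3.** *With high probability, $\|\xi\|_\infty\le(1-2c_1)\tau$, $\|X^\top\xi/n\|_\infty\le\lambda$, and*
$$\|\tilde\beta-\beta^*\|\le3\lambda\sqrt s,\quad\|\tilde\xi-\xi\|_\infty\le\zeta\tau,\quad\|\tilde\xi\|=(1\pm\zeta)\sqrt n,\quad\|w_{S^c}\|_\infty\le(1-c_1)\lambda.$$
*Moreover, $\tilde\beta=\operatorname{soft}_\lambda(\tilde\beta+w)$.*

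**Lemma 3.4.** *With high probability, the following holds for every unit vector $\nu$ with $m=\|\nu\|_0\le o$, every unit vector $\mu\in\operatorname{span}(\nu,\tilde\xi)$, and every $v$ supported on $S^c$:*
$$\|X_{\cdot S}^\top\nu\|\le\sqrt s+C\sqrt{m\log n},\qquad\langle\mu,Xv\rangle\le q\|v\|_1+\big(\sqrt k+C\sqrt{m\log n}\big)\|v\|.$$

The possible changes of the score form the set
$$\mathcal U=\{u\in\mathbb R^n:\|u\|_0\le o,\ \|\xi+u\|_\infty\le\tau\}.$$

**Lemma 3.5.** *With high probability, every $2N$-sparse $v$ satisfies*
$$\max_{u\in\mathcal U}\langle u,Xv\rangle/n=(1\pm\zeta)\,b\,\|v\|.$$
*In particular, $\|X^\top u/n\|_*\le(1+\zeta)b$ for all $u\in\operatorname{conv}\mathcal U$.*

From now on we work on the events of Lemmas 3.2–3.5 and take $n$ large.

## 4 Relation between $\hat\beta$ and $\tilde\beta$

For an attack $\vartheta$ and $D\in\mathbb R^d$, define
$$a_\vartheta(D)=D-w+X^\top\psi(\tilde\xi+\vartheta-XD)/n,\qquad T_\vartheta(D)=\operatorname{soft}_\lambda\big(\tilde\beta+w+a_\vartheta(D)\big)-\tilde\beta.$$
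By the optimality conditions, $\tilde\beta+D$ solves (1.1) if and only if $T_\vartheta(D)=D$. Let
$$\mathcal D=\{D:\|D\|\le2b,\ \|D_{S^c}\|_0\le\bar k\}.$$

**Lemma 4.1.** *Let $\vartheta$ be any attack and $u=\psi(\xi+\vartheta)-\xi\in\mathcal U$. For all $D,D'\in\mathcal D$,*
$$\|a_\vartheta(D)-X^\top u/n\|_*\le\zeta b,\qquad\|a_\vartheta(D)-a_\vartheta(D')\|_*\le\zeta\|D-D'\|.$$

*Proof.* Put $\phi=X(\tilde\beta+D-\beta^*)=XD+\xi-\tilde\xi$, and define $\eta$ by
$$\psi(\xi+\vartheta-\phi)=\xi+u-\phi+\eta.$$
Then
$$a_\vartheta(D)=X^\top u/n+(I-X^\top X/n)D+X^\top\eta/n.\tag{4.1}$$
Each $\eta_i$ is a 1-Lipschitz function of $\phi_i$ that vanishes at zero. By Lemma 3.3, $\eta_i=0$ if $\vartheta_i=0$ and $|X_i^\top D|\le c_1\tau$.

Fewer than $o$ indices have $|X_i^\top D|>c_1\tau$. Otherwise Lemma 3.2 would give $c_1\tau\sqrt o\le Crb\sqrt o$, contradicting $r\le\tau$ and $b\to0$. Hence $\|\eta\|_0\le2o$ and
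$$\|\eta\|\le Crb\sqrt o+\zeta\tau\sqrt o\le\zeta\tau\sqrt o.$$
The first claim follows from (4.1), Lemma 3.2 and (3.4).

Let $\eta'$ correspond to $D'$. Then $\|\eta-\eta'\|_0\le3o$ and $\|\eta-\eta'\|\le Cr\sqrt o\,\|D-D'\|$. The second claim follows in the same way. ∎

**Proposition 4.1.** *For every attack, the solution $\hat\beta=\tilde\beta+D$ is unique. With $a=a_\vartheta(D)$, it satisfies*
$$D\in\mathcal D,\qquad\|a\|_*\le(1+\zeta)b,\qquad|D_j|\le|a_j|\ \text{ for all }j.$$

*Proof.* For any $D\in\mathcal D$, Lemmas 4.1 and 3.5 give $\|a_\vartheta(D)\|_*\le(1+\zeta)b$. Since $\tilde\beta=\operatorname{soft}_\lambda(\tilde\beta+w)$, we have $|T_\vartheta(D)_j|\le|a_\vartheta(D)_j|$. For $j\notin S$, $T_\vartheta(D)_j\neq0$ requires $|a_\vartheta(D)_j|>c_1\lambda$. By (3.1), $T_\vartheta(D)\in\mathcal D$ and $\|T_\vartheta(D)\|\le(1+\zeta)b$.

The difference of two such images is $2N$-sparse, so Lemma 4.1 gives $\|T_\vartheta(D)-T_\vartheta(D')\|\le\zeta\|D-D'\|$. Thus $T_\vartheta$ has exactly one fixed point $D$ in the closed set $\mathcal D$.

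Along a segment of minimizers each Huber term is affine, so all minimizers have the same score vector. The negative gradient of the loss therefore equals $w+a-D$ at each of them. If $j\notin S$ and $|a_j|<c_1\lambda$, then $D_j=0$ and $|w_j+a_j|<\lambda$, so every minimizer vanishes at $j$. By (3.1) and $\|D\|<2b$, a second minimizer would produce further fixed points in $\mathcal D$ near $D$. This is impossible. ∎

In particular, $\mathcal E(\hat\beta)\le(1+\zeta)(b+3\lambda\sqrt s)$ under every attack. On clean data $a_0(0)=0$, so $\hat\beta=\tilde\beta$ and nothing is flagged.

## 5 Evaluation of $X(\hat\beta-\beta^*)$

**Proposition 5.1.** *For every attack and every unit vector $\nu$ with $m=\|\nu\|_0\le o$,*
$$\langle\nu,X(\hat\beta-\beta^*)\rangle\le(1+\zeta)R+\zeta\tau\sqrt m.$$

*Proof.* Use the notation of Proposition 4.1, and let $K=\operatorname{supp}(D)\setminus S$. By Lemma 3.3, $\tilde\beta-\beta^*$ contributes at most $\zeta\tau\sqrt m$. By Lemma 3.4 and $b\to0$,
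$$\langle\nu,XD_S\rangle\le\sqrt s\,\|a_S\|+\zeta\tau\sqrt m.\tag{5.1}$$

For $j\in K$ we have $D_j=\operatorname{soft}_\lambda(w_j+a_j)$. This gives $|a_j|=|D_j|+(\lambda-w_j\operatorname{sgn}D_j)$. The inequality $(x+y)^2\ge4xy$ then yields
$$\lambda\|D_K\|_1-\langle w,D_K\rangle\le\|a_K\|^2/4.\tag{5.2}$$

Put $\mu=\nu+\Gamma\tilde\xi/n$. We have $|\langle\nu,\tilde\xi\rangle|\le\tau\sqrt o\ll\sqrt n$ and $\Gamma\le C\sqrt n$. Hence $\|\mu\|\le C$, and the definition of $\Gamma$ gives
$$q\|\mu\|\le(1+\zeta)\,q\sqrt{1+\Gamma^2/n}=(1+\zeta)\Gamma\lambda.$$
Applying Lemma 3.4 to $\mu/\|\mu\|$, we obtain
$$\langle\nu,XD_K\rangle+\Gamma\langle w,D_K\rangle\le(1+\zeta)\Gamma\lambda\|D_K\|_1+Cb\big(\sqrt k+\sqrt{m\log n}\big).$$
By (3.3), $\Gamma\lambda\|D_K\|_1\le Cqb\sqrt k\le C(R+\tau)$. Since $q\to\infty$, also $b\sqrt k\le\zeta(R+\tau)$. With (5.2),
$$\langle\nu,XD_K\rangle\le\Gamma\|a_K\|^2/4+\zeta(R+\tau\sqrt m).\tag{5.3}$$
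Finally, $\|a_S\|^2+\|a_K\|^2\le(1+\zeta)b^2$. Add (5.1) and (5.3) and compare with (2.1). ∎

## 6 Construction of the attack

The first step shows that gradient changes inside the ball can be produced exactly on a given set of coordinates, with little effect on the others.

**Lemma 6.1.** *Fix $\alpha\in(0,1)$. Let $\|z\|_*\le\alpha^2b$, $\#K\le N$ and $\#J\le M/c_1^2$. Then some $\vartheta\in\alpha\,\mathcal U$ vanishes on $J$ and satisfies*
$$(X^\top\vartheta/n-z)_K=0,\qquad\|X^\top\vartheta/n-z\|_\infty\le c_1\lambda.\tag{6.1}$$

*Proof.* Let $\mathcal V$ consist of the $u\in\mathcal U$ with $u_J=0$ and $\|u\|_0\le o-2N$. Any $u\in\mathcal U$ can be moved into $\mathcal V$ by deleting at most $2N+\#J\ll o$ entries. By (3.4), this changes $X^\top u/n$ by at most $\zeta b$ in $\|\cdot\|_*$. So Lemma 3.5 also holds for $\mathcal V$.

We first solve (6.1) in $\alpha\operatorname{conv}\mathcal V$. Given $v\in\mathbb R^d$, sort the entries outside $K$ by decreasing magnitude into blocks $B_1,B_2,\dots$ of size $N$. Then
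$$\sum_{l\ge2}\|v_{B_l}\|\le\|v_{K^c}\|_1/\sqrt N.$$
Let $u\in\mathcal V$ maximize $\langle u,Xv_{K\cup B_1}\rangle$, and put $x=\alpha X^\top u/n-z$. By Lemma 3.5, $\langle x,v_{K\cup B_1}\rangle\ge0$ and $\|x\|_*<2b$. Hence
$$\langle x,v\rangle\ge-2b\|v_{K^c}\|_1/\sqrt N\ge-c_1\lambda\|v_{K^c}\|_1.$$
It follows that the compact convex set
$$\{\alpha X^\top u/n-z-g:\ u\in\operatorname{conv}\mathcal V,\ g_K=0,\ \|g\|_\infty\le c_1\lambda\}$$
has a nonnegative support function, so it contains $0$. Thus $\alpha u$ satisfies (6.1) for some $u\in\operatorname{conv}\mathcal V$.

It remains to make $u$ sparse. Write $u_i=p_i\omega_i$ with $\omega_i\in\{\tau-\xi_i,-\tau-\xi_i\}$ and $p_i\in[0,1]$. Each $p_i$ is a convex function of $u_i$, so $\sum_ip_i\le o-2N$. Fix $\omega$, and consider the polytope of all $p\in[0,1]^n$ such that

- $p_J=0$,
- $\sum_ip_i\le o-2N$,
- $\vartheta=\alpha(p_i\omega_i)_i$ satisfies (6.1).

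This polytope is nonempty. Take a vertex $p$.

Like every point of the polytope, $p$ is an average of $0$–$1$ vectors with at most $o$ ones. So $\vartheta\in\alpha\operatorname{conv}\mathcal U$ and $\|X^\top\vartheta/n-z\|_*<2b$. By (3.1), fewer than $N$ of the inequalities in (6.1) are active. Counting also the $\#K$ equalities and the sum constraint, at most $2N$ constraints other than coordinate bounds are active. Hence at most $2N$ entries of $p$ lie strictly between $0$ and $1$. This gives $\|p\|_0\le o$ and $\vartheta\in\alpha\,\mathcal U$. ∎

Now let $J$ be as in Theorem 2.1(ii), with $m=\#J\ge1$ and $\operatorname{cost}(J)\le(1-\gamma)R^2$. Define $t\in\mathbb R^n$ by $t_i=-\operatorname{sgn}(\xi_i)(\tau-|\xi_i|)$ on $J$ and $t_i=0$ elsewhere. Then
$$2c_1\tau\sqrt m\le\|t\|\le(1-\gamma/2)R.\tag{6.2}$$
In particular, $m\le M/c_1^2\ll o$. The second step chooses the estimate that the adversary will aim at.

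**Lemma 6.2.** *Assume (c5). There is a constant $\alpha<1$ for which the following holds with high probability. There are a set $K\supset S$ with $\#K\le N$ and a vector $a^\circ$ supported on $K$ with $\|a^\circ\|\le\alpha^3b$, such that $\beta^\circ=\operatorname{soft}_\lambda(\tilde\beta+w+a^\circ)$ satisfies*
$$\|X(\beta^\circ-\beta^*)-\chi t\|_\infty\le\zeta\tau\qquad\text{for some }\chi\ge1+\gamma/4.$$

*Proof.* Put $\nu=t/\|t\|$, $h=X^\top\nu$ and $B=\alpha^3b$. Let $\varrho=q^2/(n\lambda^2)\le c_0^{-2}$ and $\ell=\lambda(1-\alpha\varrho)\ge2c_1\lambda$. Choose $x\in[0,B]$ with
$$x\sqrt s+\Gamma(B^2-x^2)/4\ge(\alpha^6-\zeta)R.$$
This is possible by (2.1). Under the second alternative in (c5) we can and do take $x=0$. Let
$$k^\circ=\lfloor(B^2-x^2)/(4\ell^2)\rfloor\le\bar k.$$

Call $j\notin S$ *useful* if $h_j\ge\alpha q\sqrt{1-\varrho}$ and $\sqrt n\,w_j\ge\alpha q\sqrt\varrho$. The second condition says that $w_j\ge\lambda-\ell$. Given $(X_{\cdot S},\xi)$, the pairs $(h_j,\sqrt nw_j)$ are independent centered Gaussian vectors with covariance within $\zeta$ of $I_2$. The corner of the useful region has norm $\alpha q$. So each $j$ is useful with probability at least
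$$C^{-1}e^{-(1+\zeta)(\alpha q+2)^2/2}\ge e^{-\alpha q^2/2}.$$
The expected number of useful indices is at least $(k/2)e^{(1-\alpha)q^2/2}\gg\bar k$. With high probability we may therefore let $K^\circ$ be the first $k^\circ$ of them. If there are too few, take $K^\circ=\emptyset$.

Set $K=S\cup K^\circ$, $a_S^\circ=xh_S/\|h_S\|$, and $a^\circ_j=2\ell$ on $K^\circ$. Let $D^\circ=\beta^\circ-\tilde\beta$. On $K^\circ$ we have $D_j^\circ\ge\ell$. On $S$ we have $D^\circ_S=a_S^\circ$, because either $x=0$ or $\min_{j\in S}|\tilde\beta_j|\ge1/2>b$. With high probability $\|h_S\|\ge\sqrt s-\sqrt{\log n}$. Using $\lfloor y\rfloor\ge y-\sqrt y$ and $\Gamma=q/(\lambda\sqrt{1-\varrho})$, we get
$$\langle h,D^\circ\rangle\ge x\sqrt s+\frac{\alpha(1-\varrho)}{1-\alpha\varrho}\cdot\frac{\Gamma(B^2-x^2)}4-b\sqrt{\log n}-qb.$$
The last two terms are at most $\zeta\tau$. Put $\phi=X(\beta^\circ-\beta^*)$. By Lemma 3.3 and (6.2), a constant $\alpha$ close enough to one gives $\langle\nu,\phi\rangle\ge(1-\gamma/4)R$. The component of $\phi$ along $\nu$ is therefore $\chi t$ with $\chi\ge1+\gamma/4$.

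We now bound the other components, using $\|\phi\|\le\zeta\sqrt n$ from Lemma 3.2. Let $\xi'=\xi-\langle\nu,\xi\rangle\nu$. Since $\|\nu\|_\infty\le C/\sqrt m$ and $|\langle\nu,\xi\rangle|\le\tau\sqrt m$, we have $\|\xi'\|_\infty\le C\tau$ and $\|\xi'\|\ge\sqrt n/2$. So the component along $\xi'$ has entries at most $\zeta\tau$.

Given $\xi$, the vector $\beta^\circ$ is a function of $X^\top X$, $X^\top\xi$ and $X^\top\nu$. These are unchanged by $X\mapsto QX$ for any orthogonal $Q$ that fixes $\xi$ and $\nu$. The component of $\phi$ in $\{\xi,\nu\}^\perp$ is thus rotation invariant given $\xi$. By Lemma 3.1, with high probability its entries are at most $C\|\phi\|\sqrt{(\log n)/n}\le\zeta\tau$. ∎

## 7 Proof of main theorem

### 7.1 Proof of Theorem 2.1

(i) Uniqueness is Proposition 4.1. The proof of Lemma 4.1 shows that $C_{cut}<o$. For $i\in I_>$ we have $|X_i^\top(\hat\beta-\beta^*)|\ge\tau-|\xi_i|\ge2c_1\tau$. Maximizing Proposition 5.1 over unit vectors supported on $I_>$ gives
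$$\operatorname{cost}(I_>)^{1/2}\le(1+\zeta)R+\zeta\tau\sqrt{C_{cut}}\le(1+\zeta)R+\zeta\operatorname{cost}(I_>)^{1/2}.$$
This proves (i).

(ii) If $J$ is empty, take $\vartheta=0$. Otherwise take $\alpha,K,a^\circ,\beta^\circ$ from Lemma 6.2, and put $D^\circ=\beta^\circ-\tilde\beta\in\mathcal D$ and $\phi=X(\beta^\circ-\beta^*)$. Lemma 4.1 with the zero attack gives $\|a_0(D^\circ)\|_*\le\zeta b$. So Lemma 6.1 applies to $z=a^\circ-a_0(D^\circ)$. Let $\vartheta$ be the resulting attack.

Consider the residuals at $\beta^\circ$. For $i\in J$ we have $\vartheta_i=0$ and
$$|\xi_i-\phi_i|\ge|\xi_i|+(1+\gamma/4)(\tau-|\xi_i|)-\zeta\tau>\tau.$$
For $i\notin J$ we have $|\xi_i-\phi_i|<\tau$ and
$$|\xi_i+\vartheta_i-\phi_i|\le(1-\alpha)|\xi_i|+\alpha\tau+\zeta\tau<\tau.$$
Thus $\beta^\circ$ flags exactly $J$, and $\psi(\xi+\vartheta-\phi)=\psi(\xi-\phi)+\vartheta$. Consequently,
$$a_\vartheta(D^\circ)=a_0(D^\circ)+X^\top\vartheta/n=a^\circ+(X^\top\vartheta/n-z).$$
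By (6.1) and $\|w_{S^c}\|_\infty\le(1-c_1)\lambda$, the last term does not affect the soft thresholding. Hence $T_\vartheta(D^\circ)=D^\circ$, that is, $\hat\beta=\beta^\circ$. ∎

### 7.2 Proof of the corollaries

*Corollary 2.1.* For a nonrandom $1\le m\le o$, put $t_m=\sqrt{2\log(n/m)}$. For fixed $\varepsilon>0$, the number of $i$ with $|\xi_i|\ge(1-\varepsilon)t_m$ is binomial with mean $\gg m$. Also $\mathrm E\sum_i(|\xi_i|-t_m)_+\le m$. So, with high probability, the $m$ largest $|\xi_i|$ all exceed $(1-\zeta)t_m$, and their average is at most $(1+\zeta)t_m$.

Since $\tau-t_m\ge2c_1\tau$, the cheapest set of size $m$ costs $(1\pm\zeta)m(\tau-t_m)^2$. Here the lower bound uses Jensen's inequality. For $m\asymp\lceil M\rceil$ this equals $(1\pm\zeta)R^2m/M_*$. Apply Theorem 2.1(i) with $m=\lfloor(1+\gamma)M_*\rfloor+1$, and (ii) with $m=\lfloor(1-\gamma)M_*\rfloor$ if this is positive, in both cases with $\gamma/2$ for $\gamma$. The last assertion follows from $\operatorname{cost}(J)\le\tau^2\#J$. ∎

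*Corollary 2.2.* (i) Here $b\asymp o(\log n)/n$, $q^2\asymp\log n$ and $\Gamma\asymp\sqrt n$. Thus $\Gamma b\to\infty$ and $R\sim\Gamma b^2/4$, which gives the order of $M_*$.

Let $d=n$ and $o\sim c(n/\log n)^{3/4}$. Then $r^2\sim\frac12\log n$, $\tau\sim4r$, $q^2\sim\log n$ and $\Gamma\sim\sqrt{n/8}$. Also $b\sim\mu_0or^2/n$, where
$$\mu_0=\max_{x^2+y^2\le1}x(4+y)=4.1166\ldots.$$
The denominator of $M_*$ is asymptotic to $2\log n$. Hence $M_*\to(c\mu_0/8)^4$ and $c_*=8/\mu_0$.

(ii) This tuning satisfies (c2), with $\tau\asymp\sqrt{\log n}$ and $\lambda\asymp\sqrt{(\log d)/n}+b/\sqrt s$. Conditions (c3) and (c4) follow. By (3.3), $R\le Cqb\sqrt s$. So $M_*\le Cs(o\log n/n)^2\to0$. ∎

### 7.3 Proof of Theorem 2.2

Constants may now depend on $A$.

**Step 1: accuracy on clean data bounds all subgradients of $P$.** Let $g\in\partial P(\beta)$ for some $\beta$, and let $v$ be an $s$-sparse unit vector. Take clean data with regression vector $Lv$, where $L>0$. With positive probability, all of the following hold:

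- $\|X\|\le3\sqrt d$ and $\|Xv\|\le2\sqrt n$;
- $|\langle Xv,\psi(\xi)\rangle|\le4\sqrt n$, which fails with probability at most $1/16$;
- some minimizer $Lv+\Delta_L$ has $\mathcal E\le A\lambda\sqrt s$.

Fix such a realization. Then $g_L=X^\top\psi(\xi-X\Delta_L)/n$ belongs to $\partial P(Lv+\Delta_L)$, and
$$\langle g_L,v\rangle\le4/\sqrt n+2A\lambda\sqrt s\le3A\lambda\sqrt s.$$
Both $g_L$ and $\Delta_L$ are bounded uniformly in $L$. Monotonicity of $\partial P$ gives $\langle g_L-g,Lv+\Delta_L-\beta\rangle\ge0$. Dividing by $L$ and letting $L\to\infty$ yields $\langle g,v\rangle\le3A\lambda\sqrt s$. Splitting a set $K$ into blocks of size at most $s$, we obtain
$$\|g_K\|\le5A\lambda\sqrt{\#K}\qquad\text{whenever }\#K\ge s.\tag{7.1}$$

**Step 2: the attack.** Put
$$k_1=\Big\lfloor\Big(\frac b{60A\lambda}\Big)^2\Big\rfloor,\qquad Z=q\sqrt{k_1},\qquad m=\Big\lfloor\frac{b^2Z^2}{36\tau^2}\Big\rfloor.$$
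Then $s\ll k_1\asymp k$ and $bZ\asymp R$. If $m=0$, the claim holds for small $c$. Otherwise $m\asymp M\ll o$, and it suffices to force $C_{cut}>m/16$. Note that $\sqrt{m\log n}\le\tau\sqrt m\ll Z$.

Let $J=\{1,\dots,m\}$, $\nu=1_J/\sqrt m$ and $h=X^\top\nu$. Define $q_1$ by $(d-s)\mathrm P(\mathcal N(0,1)\ge q_1)=2k_1$, so that $q_1\sim q$. Call $K\subset S^c$ *admissible* if $\#K=k_1$ and $\min_{j\in K}h_j\ge q_1$. An admissible set exists with high probability, and the expected number of them is at most $(2e)^{k_1}$. By Lemma 3.4, every admissible $K$ satisfies
$$\|h_K\|=(1\pm\zeta)Z,\qquad\|X_{JK}\|\le(1+\zeta)Z.\tag{7.2}$$

For each $K$, put $v=h_K/\|h_K\|$. Let $u$ be the maximizer for $v$ in Lemma 3.5, with its entries in $J$ deleted, and let $O=\operatorname{supp}u$. Then $\xi_i+u_i=\tau\operatorname{sgn}u_i$ on $O$. By Lemma 3.5 and (3.4), $X_{\cdot K}^\top u/n$ has norm at most $(1+\zeta)b$, and its inner product with $v$ is at least $(1-\zeta)b$. Hence
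$$\|X_{\cdot K}^\top u/n-bv\|\le\zeta b.\tag{7.3}$$
The attack associated with $K$ is $\vartheta=(2\tau+\sqrt n)\operatorname{sgn}u$. It depends only on $(X_{\cdot K},\xi)$.

**Step 3: the other variables cannot cancel the attack.** Fix $K$ and a set $F$ with $\#F\le m/16$, and let $U=(O\cup F)^c$. Modify the optimization problem by replacing the Huber loss with the quadratic loss on $U$. By strict convexity, $\phi=(X(\beta-\beta^*))_U$ is the same for all solutions $\beta$ of the modified problem. Set $\phi=0$ if there is none. Let $\Pi$ be the projection onto the column space of $G=[X_{UK},\xi_U]$.

Condition on $X_{\cdot K}$, on $\xi$, and on the rows outside $U$. This determines whether $K$ is admissible. Multiply the block of rows in $U$ by an orthogonal matrix that fixes the columns of $G$. This preserves the conditional law of $X$ and leaves the modified objective unchanged. So $(I-\Pi)\phi$ is conditionally rotation invariant in the orthogonal complement of those columns.

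Apply Lemma 3.1 with $t=C\sqrt{k_1+m\log n}\ll Z$. The expected number of pairs $(K,F)$ with $K$ admissible for which its bound fails is at most $2(2e)^{k_1}(n+1)^me^{-t^2/4}\to0$. Thus, with high probability, all such pairs satisfy
$$|\langle\nu_U,(I-\Pi)\phi\rangle|\le\zeta Z\|\phi\|/\sqrt n.\tag{7.4}$$

**Step 4: contradiction.** Use the attack of any admissible $K$. Suppose that a minimizer has $\mathcal E\le Ab$ and $C_{cut}\le m/16$. Take $F=I_>$. The two losses have the same gradient at this minimizer, so it also solves the modified problem. In particular, $\|\phi\|\le Ab\sqrt n\le\sqrt n$.

All its fitted errors are at most $\sqrt n$, so its score on $O$ is $\xi_i+u_i$. Its whole score vector is therefore $\xi+u-\phi+\eta$, where $\phi$ is extended by zero, $\eta$ is supported on $F$, and $\|\eta\|_\infty\le2\tau$. By optimality, $X^\top(\xi+u-\phi+\eta)/n$ is a subgradient of $P$. Combining (7.1), (7.3), (3.4) and Lemma 3.3,
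$$\|X_{UK}^\top\phi/n-bv\|\le6A\lambda\sqrt{k_1}+\zeta b\le b/8.$$
Since $\|\nu_F\|\le1/4$, (7.2) gives
$$\|X_{UK}^\top\nu_U-Zv\|\le(1/4+\zeta)Z.$$

We also have $|\langle\xi_U,\nu_U\rangle|\le\tau\sqrt m\ll Z$. By Lemma 3.2, $\|G^\top G/n-I\|\le\zeta$ and $\|G^\top\phi/n\|\le2Ab$. Hence
$$\langle\nu_U,\Pi\phi\rangle=(G^\top\nu_U)^\top\Big(\frac{G^\top G}n\Big)^{-1}\frac{G^\top\phi}n\ge\Big(1-\frac14-\frac54\cdot\frac18-\zeta\Big)bZ.$$
With (7.4), this gives $\langle\nu_U,\phi\rangle\ge bZ/2$. However, no index in $U$ is flagged, so $\|\phi\|_\infty\le2\tau$ and $\langle\nu_U,\phi\rangle\le2\tau\sqrt m\le bZ/3$. This is a contradiction. ∎

## Appendix A: Proofs of the lemmas in Section 3

We use three standard inequalities, valid for all $t>0$.

- (F1) If $f$ is $L$-Lipschitz and $g$ is standard Gaussian, then $\mathrm P(|f(g)-\mathrm Ef(g)|>Lt)\le2e^{-t^2/2}$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.6).
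- (F2) For $m\ge p$, the singular values of an $m\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- (F3) A coordinate of a uniform point on the unit sphere of $\mathbb R^p$ exceeds $t$ with probability at most $e^{-pt^2/2}$ (Ball, 1997, Lemma 2.2).

*Lemma 3.1.* Condition on $\|\phi\|$ and apply (F3). ∎

*Lemma 3.2.* Apply (F2), a union bound and (3.2). There are at most $e^{CN\log d}$ column sets and $e^{Cor^2}$ row sets. Inequality (3.4) then follows from $b\ge o\tau r/n$. ∎

*Lemma 3.3.* The first two bounds follow from Gaussian tails and (c2). Optimality of $\tilde\beta$ gives $\|w_S\|_\infty\le\lambda$. So $\|X_{\cdot S}^\top X(\tilde\beta-\beta^*)/n\|\le2\lambda\sqrt s$, and Lemma 3.2 gives the bounds on $\|\tilde\beta-\beta^*\|$ and $\|\tilde\xi\|$.

For orthogonal $Q$, the map $(X,\xi)\mapsto(QX,Q\xi)$ preserves both the law of the data and $\tilde\beta$. Thus $X(\tilde\beta-\beta^*)$ is rotation invariant, and Lemma 3.1 gives $\|\tilde\xi-\xi\|_\infty\le C\lambda\sqrt{s\log n}\le\zeta\tau$.

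Finally, $\tilde\xi$ is independent of $X_{\cdot S^c}$. Hence $\|w_{S^c}\|_\infty\le\|\tilde\xi\|\sqrt{2\log d}/n\le(1-c_1)\lambda$ with high probability. Together with optimality on $S$, this gives the fixed-point identity. ∎

*Lemma 3.4.* The first bound follows from (F2) and a union bound over supports.

For the second, note that $\langle g,v\rangle\le q\|v\|_1+\|\operatorname{soft}_q(g)\|\|v\|$. The function $g\mapsto\|\operatorname{soft}_q(g)\|$ is 1-Lipschitz. For a standard Gaussian vector of dimension at most $d$, its second moment is at most $de^{-q^2/2}=k$.

Condition on $(X_{\cdot S},\xi)$. For each $J$ of size $m$, take a $1/d$-net of the unit sphere of $\operatorname{span}(\tilde\xi,\mathbb R^J)$ with at most $(3d)^{m+1}$ points. Apply (F1) to $g=X_{\cdot S^c}^\top\mu$ with $t=C\sqrt{m\log n}$. Take a union bound over the net points $\mu$, the sets $J$ and the sizes $m$. Passing from the net to the sphere costs at most $\|X\|/d\le1$. ∎

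*Lemma 3.5.* When $\|\xi\|_\infty\le\tau$, the function $f(g)=\max_{u\in\mathcal U}\langle u,g\rangle$ is the sum of the $o$ largest of the numbers $W_i=\tau|g_i|-\xi_ig_i\ge0$. Let $g$ be standard Gaussian and independent of $\xi$. We first show that $f(g)/(nb)\to1$ in probability.

Put $V_i=g_i^2+\xi_i^2$. The definition of $b$ gives $W_i\le(nb/o)\max(1,V_i/r^2)$. Therefore
$$f(g)\le nb\Big(1+\frac1{or^2}\sum_i(V_i-r^2)_+\Big).$$
The sum has mean $2ne^{-r^2/2}=2o$, and $r\to\infty$. This proves the upper bound.

Let $(x,y)$ attain the maximum defining $b$, so that $x,y\ge0$, and fix $\alpha<1$. The number of $i$ with $g_i\ge\alpha x$ and $-\xi_i\ge\alpha y$ is binomial with mean at least $C^{-1}nr^{-2}e^{-\alpha^2r^2/2}\gg o$. Each such $i$ has $W_i\ge\alpha^2nb/o$. This proves the lower bound.

Given $\xi$, the function $f$ is $2\tau\sqrt o$-Lipschitz, and $\tau\sqrt o\ll nb$. By (F1), $\mathrm E[f(g)\mid\xi]=(1\pm\zeta)nb$ with high probability. Now apply (F1) to $g=Xv$, with $v$ in a $1/d$-net of the $2N$-sparse unit vectors of size at most $(3d^2)^{2N}$. With high probability the largest deviation is at most
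$$C\tau\sqrt{oN\log d}\ll o\tau r\le nb,$$
by (3.2). Passing from the net to all such $v$ costs at most $2\tau\sqrt o\,\|X\|/d\ll nb$. ∎

## References

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1–58. Cambridge University Press.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Candès, E., Romberg, J. and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* 59, 1207–1223.

Dalalyan, A. and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. *NeurIPS* 32. arXiv:1904.06288.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 317–366.

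Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Dwork, C., McSherry, F. and Talwar, K. (2007). The price of privacy and the limits of LP decoding. *STOC*, 85–94.

Karmalkar, S. and Price, E. (2019). Compressed sensing with adversarial sparse noise via L1 regression. *SOSA*. arXiv:1809.08055.

Milman, V. D. (1971). A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Funct. Anal. Appl.* 5, 288–295.

Nguyen, N. H. and Tran, T. D. (2013). Robust Lasso with missing and grossly corrupted observations. *IEEE Trans. Inform. Theory* 59, 2036–2058.

Sasai, T. and Fujisawa, H. (2020). Robust estimation with Lasso when outputs are adversarially contaminated. arXiv:2004.05990.

She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. *J. Amer. Statist. Assoc.* 106, 626–639.

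Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* 44, 1038–1068.

Thompson, P. (2020). Outlier-robust sparse/low-rank least-squares regression and robust matrix completion. arXiv:2012.06750.

Virouleau, A., Guilloux, A., Gaïffas, S. and Bogdan, M. (2017). High-dimensional robust regression and outliers detection with SLOPE. arXiv:1712.02640.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2183–2202.

Zhang, X., Zhu, X. and Loh, P.-L. (2021). Provable training set debugging for linear regression. *Machine Learning*. arXiv:2006.09009.
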